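# Manifolds as Capacity-Achieving Codes: The Critical Time of Quantized Transition Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Transition Diffusion (QTD) writes each of the $d$ coordinates of a data point with $n$ binary digits and reverses a process that flips all digits at the same rate. Existing convergence bounds for this process do not describe what it does to data on a $k$-dimensional manifold. We show that the digit strings of such data form a **capacity-achieving error-correcting code**, provided that the tangent spaces satisfy an irrationality condition. The condition holds for spheres, for the moment curve, and for almost every rotation of any manifold. If $C(t)$ is the Shannon capacity of $d$ bits noised for time $t$, the KL divergence to the uniform distribution is $n\,[C(t)-k]_++o(n)$. Hence there is a single critical time $t_c$, determined by $k/d$ alone. Above it, the score is asymptotically that of pure noise. Below it, one exact score evaluation corrects all but $o(n)$ bits. The information threshold also holds for masked and Gaussian-noised bits. For randomly placed data we determine the critical window: its width is $n^{-1/2}$, and at $t_c$ the fraction of leading digits that survive noising and denoising follows the arcsine law.

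## 1 Introduction

A diffusion model generates data by undoing a noising process, so the order in which noise destroys structure determines what the model must learn at each time. Under Gaussian noise this order is geometric. Fine scales disappear first, and data on a manifold acquire a smooth density at every positive time.

Huang et al. (2025) proposed a different process for continuous data. Their method, QTD, quantizes the data, encodes the cells in binary, and flips every bit at rate one. Building on the uniformization analysis of Chen and Ying (2024), they obtain a sampler whose cost is polylogarithmic in the accuracy and in the smoothness parameter. This makes QTD attractive for data concentrated near a manifold. However, the leading digit is corrupted as quickly as the last one, and it is unclear how a manifold dissolves under such noise. Their bound on the distance to stationarity, $O(e^{-t}dn)$, is the same for all data.

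Sharp transitions are known in diffusion models when the data form a *random codebook*. Statistical-physics analyses locate a collapse time for exponentially many independent samples, under Gaussian noise (Biroli et al., 2024; George et al., 2025) and under discrete noise (Takahashi et al., 2026). Xun and Price (2026) and Chen and Wang (2026) treat random codebooks rigorously, and Niles-Weed and Zadik (2021) study related all-or-nothing phenomena. Two obstacles keep these arguments from applying to a quantized manifold. **(1) There is no randomness in the code:** the cells that meet a sphere are determined by arithmetic. **(2) The codewords are not separated:** nearby points typically differ in only a few trailing digits.

We show that a fixed manifold nevertheless has the threshold of a random code of rate $k/d$. The results are the following.

- We compute the limiting KL divergence per digit of the QTD forward process at every time, for all Lipschitz latent-variable models with totally irrational tangent spaces (Theorem 4.1). No random embedding, curvature bound or Diophantine condition is needed.
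- We deduce an all-or-nothing law for the score (Corollary 4.2), and show that the KL profile persists for smooth densities near the manifold (Corollary 4.3).
- As a special case, the code $a\mapsto(a,\lfloor a^2/2^n\rfloor)$ on $n$-bit integers achieves the capacity of the binary symmetric channel, in the sense of vanishing bit error rate.
- For randomly placed manifolds and fractals, we find the scaling limit inside the critical window (Theorem 4.4).

## 2 Preliminaries

This section fixes the model. Appendix A lists the notation. We write $\log$ for the base-two logarithm and measure information in bits. The dimensions $d$ and $k$ stay fixed while the precision $n$ grows.

**Problem setup.** We rescale the quantization cube to $[0,1)^d$ and use $K=2^n$ bins per coordinate. A point has the expansion
$$x=\sum_{j\ge1}2^{-j}x_j,\qquad x_j\in\{0,1\}^d .$$
We call $x_j$ the $j$-th *layer*. The QTD code of $x$ is $x_{\le n}=(x_1,\dots,x_n)$. It carries the same information as $\lfloor 2^nx\rfloor$, where floors are taken coordinatewise.

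**Forward process.** Let $X$ be a data point. At time $t$, each bit has been flipped independently with probability $p_t=(1-e^{-2t})/2$. Write $Y=Y_{\le n}$ for the noisy code, $q_t$ for its law, and $q_\infty$ for the uniform law. With $h$ the binary entropy function, the capacity of one layer is
$$C(t)=d\,(1-h(p_t)).$$
Since $H(Y\mid X)=dn\,h(p_t)$, we have
$$\mathrm{KL}(q_t\|q_\infty)=nC(t)-I(X;Y_{\le n}).\tag{1}$$

**Reverse process.** The reverse chain flips bit $i$ at rate
$$v_i(y)=q_t(y\oplus e_i)/q_t(y),$$
which is the discrete score. Started from $Y$, it returns a sample from the posterior of $X_{\le n}$. Let $v_i^X$ be the score obtained when the data law is the point mass at $X$. Thus $v_i^X(Y)$ equals $(1-p_t)/p_t$ if bit $i$ was flipped, and $p_t/(1-p_t)$ otherwise. Bayes' rule gives
$$v_i(Y)=\mathbb E[v_i^X(Y)\mid Y].\tag{2}$$

**Other bit channels.** Section 3 and Theorem 4.1 allow any binary-input channel whose capacity is attained by the uniform input, applied independently to the bits. We then write $C$ for $d$ times its capacity. Besides bit flips, this covers masking and additive Gaussian noise on the bits (Chen et al., 2023).

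## 3 Manifolds as Codes

We bound $I(X;Y_{\le n})$ from below in three steps. We (i) attach an information rate to each linear subspace, (ii) show that any loss of information is caused by integer vectors, and (iii) transfer the bound from tangent spaces to the manifold.

### 3.1 The Information Rate of a Subspace

Let $U$ be uniform on $[0,1)^d$, and let $S=(S_j)_{j\ge1}$ be the channel output of all its layers. The pairs $(U_j,S_j)$ are i.i.d. Put
$$A_n=\lfloor2^nU\rfloor,\qquad \eta=H(U_1\mid S_1)=d-C .$$
For a subspace $V\subseteq\mathbb R^d$, let $\pi_V$ be the orthogonal projection onto $V^\perp$. Revealing $\pi_VU$ tells a decoder which translate of $V$ contains $U$. Define
$$\delta(V)=H(U_1\mid S,\pi_VU),\qquad \iota(V)=\dim V-\delta(V).$$
In particular, $\iota(\mathbb R^d)=C$. The next lemma identifies $\delta(V)$ as the decoder's remaining uncertainty per layer. It is a version, with side information, of the projection-entropy formula of Feng and Hu (2009). Appendix C contains the proof.

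**Lemma 3.1.** *For every subspace $V$, we have $0\le\delta(V)\le\dim V$ and*
$$H(A_n\mid S,\pi_VU)=n\delta(V),\qquad H\big(A_n\mid S_{\le n},\lfloor\pi_VA_n\rfloor\big)=n\delta(V)+o(n).$$

### 3.2 Rational Obstructions

A subspace is *rational* if it is spanned by integer vectors. We call $V$ **totally irrational** if every rational subspace $R$ satisfies
$$V\cap R=\{0\}\quad\text{or}\quad V+R=\mathbb R^d .$$
A line is totally irrational exactly when the coordinates of its direction are linearly independent over $\mathbb Q$. For a hyperplane, the same criterion applies to its normal.

We call $V\ne\mathbb R^d$ *tight* if $\iota(V')>\iota(V)$ for every $V'\supset V$ with $\dim V'=\dim V+1$.

**Lemma 3.2.** *If $V$ is tight and $R=\operatorname{span}(V\cap\mathbb Z^d)$, then $\delta(V)\le\delta(R)$.*

Given $S$, the law of $U$ is a random analogue of a self-similar measure. Lemma 3.2 therefore belongs to the line of results that attribute dimension drop to exact overlaps. That line was opened by Hochman (2014, 2015). Rapaport (2022) treated algebraic contractions on the real line, and OpenAI (2026) and Kittle and Kogler (2026) treated general self-similar measures on the line. We need side information and arbitrary codimension, so Appendix D gives a direct proof. It follows Hochman's entropy-growth strategy and uses Varjú's (2019) decomposition into two-point measures.

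**Lemma 3.3.** *If $V$ is totally irrational and $\dim V=k$, then $\iota(V)\ge\min\{k,C\}$.*

*Proof.* Among the subspaces $\overline V\supseteq V$ with $\iota(\overline V)\le\iota(V)$, choose one of largest dimension. If $\overline V=\mathbb R^d$, then $\iota(V)\ge C$.

Otherwise $\overline V$ is tight. Let $R=\operatorname{span}(\overline V\cap\mathbb Z^d)$. Since $V+R\subseteq\overline V\ne\mathbb R^d$, we have $V\cap R=\{0\}$, and so $\dim\overline V\ge k+\dim R$. Lemmas 3.2 and 3.1 give
$$\iota(V)\ge\iota(\overline V)\ge\dim\overline V-\delta(R)\ge k.\qquad\square$$

### 3.3 From Tangent Spaces to Manifolds

A block of consecutive layers deep in the expansion sees only a tiny, nearly flat piece of the manifold. The position of that piece relative to the grid equidistributes, which supplies the random translate of Section 3.1. This is the local entropy averages method of Hochman and Shmerkin (2012), applied to mutual information. It yields the following bound, proved in Appendix E.

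**Lemma 3.4.** *Let $X=f(Z)\in[0,1)^d$, where $f:\mathbb R^k\to\mathbb R^d$ is Lipschitz and $Z$ has a density. Suppose that, almost surely, $V_Z=\operatorname{range}Df(Z)$ has dimension $k$ and lies in no rational hyperplane. Then*
$$\liminf_{n\to\infty}\frac1nI(X;Y_{\le n})\ge\mathbb E\,\iota(V_Z).$$

## 4 Theoretical Results

We first state the threshold theorem and its consequences for QTD. We then describe the critical window.

**General Assumptions.** Let $1\le k<d$.

- **[A1]** $X=f(Z)\in[0,1)^d$, where $f:\mathbb R^k\to\mathbb R^d$ is Lipschitz and $Z$ has a density.
- **[A2]** Almost surely, $\operatorname{range}Df(Z)$ is a totally irrational subspace of dimension $k$.

Assumption [A1] covers densities on compact $C^1$ submanifolds of the cube, as well as ReLU generators with values in the cube. Assumption [A2] holds in the following cases.

- The line $(z,\alpha z)$, for every irrational $\alpha$.
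- The curve $(z,z^2,\dots,z^d)$, since a nonzero polynomial has finitely many roots.
- Every round hypersphere, since the normals orthogonal to a nonzero integer vector form a null set.
- Almost every rotation of any model whose Jacobian has rank $k$. This follows from Fubini's theorem, since there are only countably many rational subspaces.

Define the **critical time** $t_c$ by
$$C(t_c)=k,\qquad\text{that is,}\qquad h(p_{t_c})=1-k/d .$$
For a plane curve, $t_c\approx0.124$. As $k/d\to0$, we have $t_c=\frac14\ln\frac{d}{2k\ln2}+o(1)$.

**Table 1.** Results on the bit-flip forward process.

| Results | Data | Randomness in the data law | Conclusion |
|---|---|---|---|
| Huang et al. (2025) | arbitrary | none | $\mathrm{KL}=O(e^{-t}dn)$ |
| Chen and Wang (2026) | codebook | exponentially many independent words | threshold and window width |
| Theorem 4.1 | [A1], [A2] | none | $\mathrm{KL}=n[C(t)-k]_++o(n)$ |
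| Theorem 4.4 | [A3] | one affine map | limit law in the window |

The next three statements are proved in Appendix F.

**Theorem 4.1.** *Under [A1] and [A2], every channel of Section 2 satisfies*
$$\lim_{n\to\infty}\frac1nI(X;Y_{\le n})=\min\{k,C\}.$$
*In particular, for the QTD forward process and every $t\ge0$,*
$$\lim_{n\to\infty}\frac1n\mathrm{KL}(q_t\|q_\infty)=[\,C(t)-k\,]_+.\tag{3}$$

The value $\min\{k,C\}$ is the largest possible for a source with $k$ bits of entropy per layer. Neither the shape of the manifold nor the density on it affects the limit. For masked bits, the threshold lies at masking probability $1-k/d$.

**Corollary 4.2.** *Under [A1] and [A2], for fixed $t>0$ and $n\to\infty$,*
$$\frac1{dn}\sum_{i}\mathbb E\big(v_i(Y)-1\big)^2\to0\quad\text{if }t>t_c,$$
$$\frac1{dn}\sum_{i}\mathbb E\big(v_i(Y)-v_i^X(Y)\big)^2\to0\quad\text{if }t<t_c.$$
*For $t<t_c$, flipping every bit with $v_i(Y)>1$ recovers $X_{\le n}$ with $o(n)$ expected bit errors. The same conclusions hold, with $d=2$ and $k=1$, for the code $(a,\lfloor a^2/2^n\rfloor)$ with $a$ uniform on $\{0,\dots,2^n-1\}$.*

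Huang et al. assume a smooth density. Adding Gaussian noise of small standard deviation $\sigma$ gives a log-density whose Hessian is $O(\sigma^{-4})$. The KL profile survives, with $\log(1/\sigma)$ in place of $n$.

**Corollary 4.3.** *Assume [A1] and [A2], and let $X$ be supported in a compact subset of $(0,1)^d$. Let $\sigma=2^{-m}$ and $m\le n\le2^m$. Let $q_t^\sigma$ be the QTD marginal for the law of $X+\sigma N$ conditioned on the cube, where $N$ is an independent standard Gaussian. Then, as $m\to\infty$,*
$$\mathrm{KL}(q_t^\sigma\|q_\infty)=m\,[\,C(t)-k\,]_++o(m).$$

**The critical window.** To resolve the transition more finely, we place the data at random. The dimension $k\in(0,d)$ may now be fractional.

- **[A3]** For some constant $c$, a compactly supported probability measure $\mu$ on $\mathbb R^d$ satisfies $c^{-1}r^k\le\mu(B(x,r))\le cr^k$ for all $x\in\operatorname{supp}\mu$ and $0<r\le1$. The data law is the image of $\mu$ under a random map $\omega(x)=b+Gx$ that sends $\operatorname{supp}\mu$ into $[0,1)^d$. Here $b$ and $G$ are independent and $\|G\|,\|G^{-1}\|\le c$. The vector $b$, and $Gw$ for each unit vector $w$, have densities bounded by $c$.

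For example, $G$ can be a Haar orthogonal matrix times an independent uniform scalar in $[1/2,1]$. The marginals and scores are those of the realized data law, and probabilities below include the draw of $\omega$.

We use the forward-backward experiment studied by Sclocchi et al. (2025). Noise $X_{\le n}$ until time $t$, and run the exact reverse chain to obtain $X'_{\le n}$. The number of leading layers that survive is
$$\Delta_n=\max\{0\le j\le n:\ X'_{\le j}=X_{\le j}\}.$$

**Theorem 4.4.** *Assume [A3], write $p=p_{t_c}$, and set*
$$\varsigma=\sqrt{dp(1-p)}\,\log\frac{1-p}{p},\qquad\gamma=\frac{\sqrt d\,(1-2p)}{\sqrt{p(1-p)}} .$$

1. *For fixed $t>0$, with probability $1-O(1/n)$, we have $\Delta_n=n-O(\log n)$ if $t<t_c$, and $\Delta_n=O(\log n)$ if $t>t_c$.*
2. *Let $t=t_c+s/\sqrt n$ with $s\in\mathbb R$ fixed, and let $\mathsf B$ be standard Brownian motion. Then*
$$\frac{\Delta_n}{n}\Rightarrow\operatorname*{arg\,max}_{0\le r\le1}(\mathsf B_r-\gamma sr),\qquad
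\frac{\mathbb E\,\mathrm{KL}(q_t\|q_\infty)}{\varsigma\sqrt n}\to\mathbb E\max_{0\le r\le1}(\mathsf B_r-\gamma sr).$$

*In particular, at $t=t_c$ we have $\mathbb P(\Delta_n\le rn)\to\frac2\pi\arcsin\sqrt r$.*

Thus, apart from $O(\log n)$ layers at either end, all spatial scales are lost at the same limiting time. The proof, in Appendix G, combines the random tree-code argument (Gallager, 1968) with averaging over linear maps, as in Marstrand (1954).

## 5 Conclusion and Limitation

Under QTD noise, a totally irrational manifold behaves to first order like an optimal code. Its KL profile and the transition of its score are determined by $d$ and $k$ alone.

Assumption [A2] cannot simply be removed. The uniform law on a $k$-dimensional face of the cube has $I(X;Y_{\le n})=nk(1-h(p_t))$, with no threshold. Theorem 4.1 gives no rate of convergence, and no uniform rate exists, since an irrational line can follow a coordinate axis for arbitrarily many layers. A KL divergence of $o(n)$ does not imply closeness in total variation, so our results do not justify starting the sampler at $t_c$. They also concern exact scores, and say nothing about the cost of learning or computing them. Finally, we do not know whether the arcsine law holds for a fixed sphere.

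## A Notation Summary

| Symbol | Description |
|---|---|
| $x_j,\ x_{\le n}$ | the $j$-th layer of $x$, and its first $n$ layers |
| $X,\ Y$ | a data point and its noisy code |
| $U,\ S,\ A_n$ | a uniform point, its noisy layers, and $\lfloor2^nU\rfloor$ |
| $C,\ \eta$ | capacity per layer, and $d-C$ |
| $\pi_V$ | orthogonal projection with kernel $V$ |
| $\delta(V),\ \iota(V)$ | remaining uncertainty and information per layer along $V$ |
| $N,\ N'$ | standard Gaussians in $\mathbb R^d$, independent of everything else |
| $H_j,\ D_j$ | entropy at scale $2^{-j}$, and its increment (Appendix B) |

## B Technical Lemmas

For a bounded random vector $W\in\mathbb R^d$ and side information $T$, define
$$H_j(W\mid T)=I(W;W+2^{-j}N\mid T),\qquad D_j(W\mid T)=H_{j+1}(W\mid T)-H_j(W\mid T).$$
Both quantities are unchanged when a function of $T$ is added to $W$. The following facts are standard.

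**Lemma B.1.**

1. *$H_j(W\mid T)=H(\lfloor2^jW\rfloor\mid T)+O(1)$, with a constant depending only on $d$. Hence moving $W$ by $O(2^{-j})$ changes $H_j$ by $O(1)$.*
2. *$D_j(W\mid T)\ge D_j(W\mid T,T')$ for any further side information $T'$. Hence $D_j(W+\Xi\mid T)\ge D_j(W\mid T)$ if $\Xi$ is independent of $(W,T)$.*
3. *If $A$ takes at most $M$ values, changing the law of $(A,T)$ by $\epsilon$ in total variation changes $H(A\mid T)$ by at most $h(\epsilon)+\epsilon\log M$.*

*Proof.* (1) By scaling, take $j=0$. The chain rule gives
$$H_0(W\mid T)=H(\lfloor W\rfloor\mid T)-H(\lfloor W\rfloor\mid W+N,T)+I(W;W+N\mid\lfloor W\rfloor,T).$$
The subtracted term is $O(1)$, because the integer vector $\lfloor W+N\rfloor-\lfloor W\rfloor$ has bounded second moment. The last term is $O(1)$ by the Gaussian channel capacity bound.

(2) Since $N+\sqrt3N'$ has the law of $2N$, expanding in differential entropies gives
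$$D_j(W\mid T)=d-I\big(N';\,W+2^{-j-1}(N+\sqrt3N')\mid T\big).$$
As $N'$ is independent of $(T,T')$, conditioning on $T'$ can only increase this mutual information. For the second claim, take $T'=\Xi$.

(3) The two laws share a mixture component of mass $1-\epsilon$. Conditioning on the indicator of that component lowers each conditional entropy by an amount in $[0,h(\epsilon)]$. The other component contributes an amount in $[0,\epsilon\log M]$. $\square$

**Lemma B.2.** *Let $m\ge2$, and let $A,A'\in\{0,\dots,2^m-1\}^d$ satisfy $A'\equiv A+\xi\pmod{2^m}$ for an integer vector $\xi$ with $\mathbb E|\xi|=O(1)$. After independent bit flips with the same probability, the entropies of their binary codes differ by $O(\log m)$.*

*Proof.* Use the same flips for both codes. The entropies then differ by at most $H(A\oplus A')$.

In coordinate $i$, let $r=\min\{m,\lceil\log(|\xi_i|+1)\rceil\}$. After deleting the lowest $r$ digits, the two numbers differ by $0$ or $\pm1$ modulo $2^{m-r}$. Their XOR there is a single, possibly empty, run of ones starting at the lowest position. This coordinate of $A\oplus A'$ is therefore specified by $r$, by $r$ further bits, and by the length of the run. Its entropy is at most $2\log(m+1)+\mathbb Er$. $\square$

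## C Proof of Lemma 3.1

Define $\delta_j(V)=H(U_1\mid S,\pi_VU+2^{-j}N)$.

**Lemma C.1.** *For $j\ge0$, we have $D_j(\pi_VU\mid S)=\eta-\delta_{j+1}(V)$. Each $\delta_j$ is continuous on the subspaces of a given dimension, and $\delta_j(V)$ decreases to $\delta(V)$.*

*Proof.* Write $U=(U_1+U')/2$. The pair $(U',S_{>1})$ is a copy of $(U,S)$ that is independent of $(U_1,S_1)$. By the chain rule,
$$H_{j+1}(\pi_VU\mid S)=I(U_1;\pi_VU+2^{-j-1}N\mid S)+H_j(\pi_VU\mid S).$$
This proves the identity.

The law of $(U_1,S,\pi_VU+2^{-j}N)$ is continuous in $V$ in total variation. Continuity of $\delta_j$ follows from Lemma B.1(3).

Finally, realize the noises $2^{-j}N$ as one Brownian path at the times $4^{-j}$. The $j$-th observation is then sufficient for all earlier ones. Together, the observations reveal exactly $\pi_VU$ and independent noise. Martingale convergence gives $\delta_j(V)\downarrow\delta(V)$. $\square$

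*Proof of Lemma 3.1.* Given $U_{<j}$, knowing $\pi_VU$ is equivalent to knowing $\pi_V(2^{j-1}U\bmod1)$. Hence $H(U_j\mid U_{<j},S,\pi_VU)=\delta(V)$. Summing over $j\le n$ gives the first identity.

Next, $\pi_VA_n$ is within $O(1)$ of $2^n\pi_VU$, and $S_{>n}$ is independent of $(A_n,S_{\le n})$. Lemmas B.1(1) and C.1 give
$$H(A_n\mid S_{\le n},\lfloor\pi_VA_n\rfloor)=n\eta-H_n(\pi_VU\mid S)+O(1)=\sum_{j=1}^n\delta_j(V)+O(1).$$
This is $n\delta(V)+o(n)$. Given $\lfloor\pi_VA_n\rfloor$, the vector $A_n$ takes $O(2^{n\dim V})$ values, so $\delta(V)\le\dim V$. $\square$

## D Proof of Lemma 3.2

Throughout this appendix, $V$ is tight and $W=\pi_VU$. A vector $a$ has *scale $i$* if $2^{-i-1}<|a|_\infty\le2^{-i}$. We first show that adding a long arithmetic progression increases the entropy of $W$.

**Lemma D.1.** *There is an integer $L\ge1$ with the following property. Let $a\in V^\perp$ have scale $i\ge L$. Let $(\Xi,J)$ be independent of $(U,S)$, with $J$ uniform on $\{0,\dots,2^L-1\}$ and $|\Xi-x_0-Ja|_\infty\le2^{-i}$ for a constant vector $x_0$. Then*
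$$\sum_{j=i-L}^{i-1}\big[D_j(W+\Xi\mid S)-D_j(W\mid S)\big]\ge1 .$$

*Proof.* Put $F=\eta-\delta(V)$. Lemma C.1 gives $D_j(W\mid S)\le F$.

The subspaces $V'\supset V$ with one more dimension form a compact family. Tightness says that $\delta(V')<\delta(V)+1$ on this family. By Lemma C.1, the sets
$$\{V':\delta_j(V')<\delta(V)+1-1/j\}$$
are open, increase with $j$, and cover the family. One of them, with index $j_0$, is therefore the whole family. Summing the increments in Lemma C.1, we get
$$H_L(\pi_{V'}U\mid S)\ge L(F-1+1/j_0)-O(1),\tag{4}$$
uniformly in $V'$ and $L$.

Now condition on $U_{\le i-L}$ and rescale. With $W^*=W+2^{i-L}(\Xi-x_0)$, Lemma B.1(2) gives
$$\sum_{j=i-L}^{i-1}D_j(W+\Xi\mid S)\ge H_L(W^*\mid S)-H_0(W^*\mid S).\tag{5}$$
The vector $W^*$ is bounded by a constant, and it is within $2^{-L}$ of $W+2^{i-L}Ja$ in the sup norm. By Lemma B.1(1), the right side of (5) equals $H(Q\mid S)+O(1)$, where $Q=\lfloor2^LW+2^iJa\rfloor$.

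Take $V'=V+\mathbb Ra$ and $Q'=\lfloor2^L\pi_{V'}U\rfloor$. Since $\pi_{V'}a=0$ and $\pi_{V'}W=\pi_{V'}U$, the value of $Q$ leaves $O(1)$ possibilities for $Q'$. Since $|2^ia|_\infty>1/2$, we have $H(Q\mid U,S)\ge L-1$. Therefore
$$H(Q\mid S)\ge H(Q'\mid S)+H(Q\mid U,S)-O(1)\ge LF+L/j_0-O(1),$$
by (4). The constants do not depend on $L$, $i$, $a$ or $\Xi$, so a large $L$ proves the claim. $\square$

For a finitely supported $\Xi$ independent of $(U,S)$, define
$$\Phi(\Xi)=I(\Xi;\Xi+W\mid S).$$

**Lemma D.2.** *For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$. If $\Xi$ takes values in $\pi_V(\mathbb Z^d\cap[0,2^n)^d)$, the vector $\lfloor\Xi\rfloor$ is constant, and $H(\Xi)\ge\epsilon n$, then $\Phi(\Xi)\ge cn$.*

*Proof.* The constants below depend only on $V$, the channel and $\epsilon$.

**Step 1: few scales occur.** Call $i$ *active* if two atoms of $\Xi$ have a difference of scale $i$. Every active $i$ is nonnegative.

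Suppose that $r$ active scales are congruent modulo 3, and choose one difference for each. Ordered by size, each is more than four times as long as the next, so their $2^r$ subset sums are distinct. These sums are projections of integer vectors of sup norm at most $r2^n$. Thus $2^r\le(2r2^n+1)^d$, which forces $r=O(n)$. There are therefore $O(n)$ active scales, however small the differences are.

**Step 2: many scales carry two-point laws.** A *pair of scale $i$* is the uniform law on two points whose difference has scale $i$. Fix $i$. Starting from the law of $\Xi$, repeatedly subtract the largest possible multiple of such a pair. Each step removes an atom, so the process stops.

Let $\kappa_i$ be the total mass subtracted, and let $E_i$ be the support of the remainder. Then $\mathbb P(\Xi\notin E_i)\le\kappa_i$, and no two points of $E_i$ have a difference of scale $i$. Label the atoms by
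$$\chi_i(x)=\begin{cases}*,&x\in E_i,\\ \lfloor2^{i+1}x\rfloor\bmod3,&x\notin E_i.\end{cases}$$
If $x-x'$ has scale $i$, then $\chi_i(x)\ne\chi_i(x')$. Indeed, the labels are not both $*$, and in some coordinate the floors differ by $1$ or $2$.

The labels at all active scales therefore determine $\Xi$. Using $h(x)\le2\sqrt x$, we obtain
$$\epsilon n\le\sum_{i\text{ active}}H(\chi_i(\Xi))\le(2+2d)\sum_{i\text{ active}}\sqrt{\kappa_i}.$$
Let $L$ be as in Lemma D.1. By Step 1 and $\kappa_i\le1$, there is $c_1>0$ such that, for large $n$, at least $c_1n$ scales $i\ge L$ have $\kappa_i\ge c_1$. Call these scales *good*.

**Step 3: each good scale gives a gain.** Let $M=2^L-1$, and let $\Xi^+$ be the sum of $M$ independent copies of $\Xi$. By Lemma B.1(2),
$$g_j:=D_j(W+\Xi^+\mid S)-D_j(W\mid S)\ge0.$$

Fix a good $i$ and orient its pairs arbitrarily. Partition $[-2^{-i},2^{-i}]^d$ into $(2M)^d$ cubes of side $2^{-i}/M$. One cube contains the differences of pairs of total mass at least $c_2=c_1(2M)^{-d}$. Let $a$ be one of these differences.

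Sample each copy of $\Xi$ by first choosing a component (a pair or the remainder) and then a point. With probability at least $c_2^M$, all $M$ components are pairs whose differences lie in the chosen cube. Given such components,
$$\Xi^+=x_0+\sum_{l=1}^M\xi_la_l,\qquad|a_l-a|_\infty\le2^{-i}/M,$$
with $\xi$ uniform on $\{0,1\}^M$. With further probability at least $2^{-M}$, the string $\xi$ has the form $1^J0^{M-J}$. Conditionally on this event, $J$ is uniform on $\{0,\dots,M\}$, and Lemma D.1 applies.

Apply Lemma B.1(2), conditioning on the components and on whether this event occurred. The conditional gain is always nonnegative, and it is at least $1$ in the case just described. Hence
$$\sum_{j=i-L}^{i-1}g_j\ge(c_2/2)^M.$$
Each $j$ lies in at most $L$ such windows, so $\sum_{j\ge0}g_j\ge c_3n$ for some $c_3>0$.

**Step 4: the total gain is at most $M\Phi(\Xi)$.** The sum of the $g_j$ telescopes, and
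$$H_j(W+\Xi^+\mid S)-H_j(W\mid S)=I(\Xi^+;\Xi^++W+2^{-j}N\mid S)\in[0,\Phi(\Xi^+)].$$
Thus $\Phi(\Xi^+)\ge c_3n$. For independent $\Xi'$ and $\Xi''$, the chain rule and data processing give
$$\Phi(\Xi'+\Xi'')\le I(\Xi';\Xi'+\Xi''+W\mid S)+I(\Xi'';\Xi''+W\mid S)\le\Phi(\Xi')+\Phi(\Xi'').$$
This is the inequality of Kaimanovich and Vershik (1983). It implies $\Phi(\Xi)\ge c_3n/M$. $\square$

*Proof of Lemma 3.2.* Let $\Xi=\pi_VA_n$ and $T=(S_{\le n},\lfloor\Xi\rfloor)$. Write $2^nU=A_n+U'$, so that $2^nW=\Xi+\pi_VU'$. The pair $(U',S_{>n})$ is a copy of $(U,S)$ that is independent of $(\Xi,T)$.

The average of $\Phi$ over the conditional laws of $\Xi$ given $T$ is therefore
$$I(\Xi;W\mid S,\lfloor\Xi\rfloor)\le H(A_n\mid T)-H(A_n\mid S,\lfloor\Xi\rfloor,W)=o(n).$$
The last step uses both identities of Lemma 3.1, together with $H(\lfloor\Xi\rfloor\mid W)=O(1)$.

By Lemma D.2 and Markov's inequality, for each $\epsilon>0$ the conditional law of $\Xi$ has entropy at least $\epsilon n$ only with probability $o(1)$. Its entropy never exceeds $dn$. Hence $H(\Xi\mid T)=o(n)$.

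Two integer vectors with the same image under $\pi_V$ differ by an element of $R$. So $\Xi$ determines $\pi_RA_n$, and
$$H(A_n\mid T)\le H(\Xi\mid T)+H(A_n\mid S_{\le n},\lfloor\pi_RA_n\rfloor).$$
By Lemma 3.1, the left side is $n\delta(V)+o(n)$ and the right side is $n\delta(R)+o(n)$. $\square$

## E Proof of Lemma 3.4

**Lemma E.1.** *Under the hypotheses of Lemma 3.4, let $g(z,u)$ be bounded and measurable, and continuous in $u\in\mathbb R^d/\mathbb Z^d$ for almost every value of $Z$. Then*
$$\mathbb E\,g(Z,2^jf(Z))\to\mathbb E\int g(Z,u)\,du\qquad\text{as }j\to\infty.$$

*Proof.* Let $\xi\in\mathbb Z^d\setminus\{0\}$. Since $V_Z\not\subseteq\xi^\perp$, the gradient of $\xi\cdot f$ at $Z$ is almost surely nonzero. By the coarea formula, $\xi\cdot f(Z)$ has an absolutely continuous law. Absolute continuity persists after weighting by any bounded $\phi(Z)$. The Riemann–Lebesgue lemma gives
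$$\mathbb E\big[\phi(Z)\exp(2\pi\mathrm i\,2^j\xi\cdot f(Z))\big]\to0.$$
This proves the claim when $g$ is a trigonometric polynomial in $u$. For general $g$, the Fejér means in $u$ converge uniformly for almost every fixed $z$, and dominated convergence finishes the proof. $\square$

*Proof of Lemma 3.4.* Fix a block length $L$, and write $\mathcal B=\{j+1,\dots,j+L\}$. Let $\zeta$ be uniform on $[0,1]^k$ and independent of everything else. Put $Z^{(j)}=Z-2^{-j}\zeta$.

**Localization.** Given $X_{\le j}$, the output $Y_{\le j}$ is independent of the other variables. Hence
$$\begin{aligned}
I(X;Y_{\mathcal B}\mid Y_{\le j})&=I(X,Z^{(j)};Y_{\mathcal B}\mid Y_{\le j})\\
&\ge I(X;Y_{\mathcal B}\mid X_{\le j},Z^{(j)})\\
&\ge I(X_{\mathcal B};Y_{\mathcal B}\mid Z^{(j)})-H(X_{\le j}\mid Z^{(j)}).
\end{aligned}\tag{6}$$
Since $f$ is Lipschitz, the last entropy is at most a constant $c_f$ that does not depend on $j$ or $L$.

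**Linearization.** Let $g_L(z,u)$ be the mutual information between the first $L$ layers of $u+Df(z)\zeta\bmod1$ and their channel output. We claim that, as $j\to\infty$,
$$I(X_{\mathcal B};Y_{\mathcal B}\mid Z^{(j)})=\mathbb E\,g_L(Z,2^jf(Z))+o(1).\tag{7}$$
By Lemma B.1(3), we may change the joint law by $o(1)$ in total variation.

Translation is continuous in $L^1$, so the law of $(Z^{(j)},\zeta)$ converges in total variation to that of $(Z,\zeta)$. After this replacement, the block consists of the first $L$ layers of $2^jf(Z+2^{-j}\zeta)\bmod1$. By Rademacher's theorem, almost surely,
$$2^jf(Z+2^{-j}\zeta)=2^jf(Z)+Df(Z)\zeta+o(1),$$
uniformly in $\zeta$.

No row of $Df(Z)$ vanishes, because coordinate hyperplanes are rational. So, given $Z$, each coordinate of $Df(Z)\zeta$ has a bounded density. Dropping the $o(1)$ term therefore changes the first $L$ layers with probability tending to zero. This proves (7). The same observation shows that $g_L(z,\cdot)$ is continuous.

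Sum (6) over $j=0,L,2L,\dots$, and use (7) and Lemma E.1. We obtain
$$\liminf_{n\to\infty}\frac1nI(X;Y_{\le n})\ge\frac1L\Big(\mathbb E\int g_L(Z,u)\,du-c_f\Big).\tag{8}$$

**The flat problem.** Fix $z$ for which $Df(z)$ has rank $k$, and put $V=V_z$. Let $\Theta$ be uniform on $[0,1)^d$ and independent of $\zeta$. Then $U=\Theta+Df(z)\zeta\bmod1$ is uniform, and
$$\int g_L(z,u)\,du=H(A_L\mid\Theta)-H(A_L\mid S_{\le L},\Theta).$$
Constants may now depend on $z$. Since $Df(z)$ is injective, each value of $A_L$ has conditional probability $O(2^{-kL})$ given $\Theta$. The first entropy is thus at least $kL-O(1)$.

The reduction modulo 1 subtracts one of $O(1)$ integer vectors. So $\Theta$ leaves $O(1)$ possibilities for $\pi_VU$, and hence for $\lfloor\pi_VA_L\rfloor$. By Lemma 3.1, the second entropy is at most $L\delta(V)+o(L)$. Therefore
$$\liminf_{L\to\infty}\frac1L\int g_L(z,u)\,du\ge\iota(V_z).$$
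Letting $L\to\infty$ in (8) and applying Fatou's lemma proves the result. $\square$

## F Proofs of Theorem 4.1 and Its Corollaries

*Proof of Theorem 4.1.* A nonzero totally irrational subspace lies in no rational hyperplane. Lemmas 3.3 and 3.4 therefore give the lower bound.

For the upper bound, $I(X;Y_{\le n})\le nC$ because the channel is memoryless. The image under $f$ of a ball of radius $r$ meets $O_r(2^{kn})$ cells, so
$$H(X_{\le n})\le kn+O_r(1)+dn\,\mathbb P(|Z|>r).$$
Taking $n\to\infty$ and then $r\to\infty$ gives $I(X;Y_{\le n})\le kn+o(n)$. Equation (3) follows from (1). $\square$

*Proof of Corollary 4.2.* We differentiate the KL curve, as in area-theorem arguments in coding theory (Méasson et al., 2009). The forward equation gives
$$-\frac{d}{dt}\mathrm{KL}(q_t\|q_\infty)=\sum_i\mathbb E[-\log v_i(Y)]=\sum_i\mathrm{KL}\big(q_t\,\|\,q_t(\cdot\oplus e_i)\big).\tag{9}$$
The noise commutes with flipping a bit, so each summand is nonincreasing in $t$ by data processing. The functions $t\mapsto n^{-1}\mathrm{KL}(q_t\|q_\infty)$ are thus convex. By (3), their derivatives converge to the derivative of $[C(t)-k]_+$ at each $t>0$ with $t\ne t_c$. Note also that, by (2), all scores lie in the fixed interval $[p_t/(1-p_t),(1-p_t)/p_t]$.

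If $t>t_c$, then (9) is $o(n)$. We have $\mathbb E|v_i(Y)-1|=\|q_t(\cdot\oplus e_i)-q_t\|_1$. Pinsker's inequality, Cauchy–Schwarz and the boundedness of the scores give the first limit.

If $t<t_c$, then (9) equals $-nC'(t)+o(n)$, where
$$-nC'(t)=dn\,(1-2p_t)\log\frac{1-p_t}{p_t}=\sum_i\mathbb E[-\log v_i^X(Y)].$$
The Jensen gaps in (2) for the function $-\log$ therefore sum to $o(n)$. Strong convexity of $-\log$ on the interval above gives the second limit.

The value $v_i^X(Y)$ is bounded away from $1$, and it exceeds $1$ exactly on the flipped bits. Markov's inequality gives the decoding claim.

The argument used only (3). For the squaring code, take $X=(Z,Z^2)$ with $Z$ uniform on $[0,1)$, and put $a=\lfloor2^nZ\rfloor$. The integers $\lfloor2^nZ^2\rfloor$ and $\lfloor a^2/2^n\rfloor$ differ by at most $2$. By Lemma B.2, this code also satisfies (3). $\square$

*Proof of Corollary 4.3.* The point $X+\sigma N$ leaves the cube with probability $\exp(-\Omega(4^m))$. By Lemma B.1(3) and $n\le2^m$, we may replace the conditioned law by that of $X^\sigma=X+\sigma N\bmod1$, at a cost of $o(1)$ in entropy.

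Let $Y^\sigma$ be its noisy code. Lemma B.2 gives
$$H(Y^\sigma_{\le m})=H(Y_{\le m})+O(\log m).$$
Given $X$, the density of $X^\sigma$ is $O(2^{dm})$, and $H(X^\sigma_{\le m}\mid X)=O(1)$. Conditioning on $X$, on $X^\sigma_{\le m}$ and on the flips yields
$$d(n-m)\ge H(Y^\sigma_{\le n}\mid Y^\sigma_{\le m})\ge H(X^\sigma_{\le n}\mid X)-H(X^\sigma_{\le m}\mid X)\ge d(n-m)-O(1).$$
Thus $\mathrm{KL}(q_t^\sigma\|q_\infty)=dm-H(Y_{\le m})+O(\log m)$. Now apply (3) at precision $m$. $\square$

## G Proof of Theorem 4.4

All estimates below are uniform for $t$ in a compact subset of $(0,\infty)$. Write $X=\omega(X^\circ)$, where $X^\circ\sim\mu$ is independent of $\omega$. Let $P_t$ be the transition kernel of one layer. For $x\in[0,1)^d$ and a set $\mathcal J$ of layers, define
$$\Lambda_{\mathcal J}(x)=\prod_{j\in\mathcal J}2^dP_t(Y_j\mid x_j),\qquad \ell_j=\log\Lambda_{(0,j]}(X)-kj .$$
The sequence $(\ell_j)_{j=0}^n$ depends only on the flips. It is a random walk whose increments are bounded, with mean $C(t)-k$ and variance $dp_t(1-p_t)\log^2\frac{1-p_t}{p_t}$.

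Let $\operatorname{dep}(x)$ be the number of leading layers, at most $n$, on which $\omega(x)$ agrees with $X$. Put
$$w_j=\int\mathbf 1\{\operatorname{dep}(x)=j\}\,\Lambda_{(0,n]}(\omega(x))\,d\mu(x).$$
By Bayes' rule,
$$\sum_{j=0}^nw_j=\frac{q_t(Y)}{q_\infty(Y)},\qquad\mathbb P(\Delta_n=j\mid\omega,X,Y)=\frac{w_j}{\sum_iw_i}.\tag{10}$$

**Lemma G.1.** *There is a constant $c_0$ such that, with probability $1-O(1/n)$,*
$$w_j\le n^{c_0}2^{\ell_j}\quad\text{and}\quad\sum_{i\ge j}w_i\ge n^{-c_0}2^{\ell_j}\qquad\text{for all }0\le j\le n.$$

*Proof.* Let $\mathcal G$ be the event that, for every $0\le j\le n$, each coordinate of $X$ is at distance at least $2^{-j}n^{-2}$ from $2^{-j}\mathbb Z$. Averaged over $\omega$, the point $X$ has a bounded density. Hence $\mathbb P(\mathcal G)=1-O(1/n)$.

**Upper bound.** On $\mathcal G$, the condition $\operatorname{dep}(x)=j<n$ implies
$$c'\,2^{-j}n^{-2}\le|x-X^\circ|\le c''\,2^{-j}.\tag{11}$$
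Fix $X^\circ$ and $x$ satisfying (11). By [A3], the pair $(b+GX^\circ,\,G(x-X^\circ))$ has a joint density of at most $c^2|x-X^\circ|^{-d}$. So $(X,\omega(x))$ has joint density $O(n^{2d}2^{jd})$.

For every value of $Y$, the Lebesgue integral of $\Lambda_{(j,n]}$ over a cell of side $2^{-j}$ equals $2^{-jd}$. Integrate first over $\omega(x)$ in the cell of $X$, and then over $Y$ and $X$. This gives
$$\mathbb E\big[\mathbf 1\{\operatorname{dep}(x)=j\}\,\Lambda_{(j,n]}(\omega(x))\mid X^\circ\big]=O(n^{2d}).$$
The points satisfying (11) have $\mu$-mass $O(2^{-kj})$. Moreover, $\Lambda_{(0,j]}(\omega(x))=2^{\ell_j+kj}$ whenever $\operatorname{dep}(x)=j$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}\,w_j2^{-\ell_j}]=O(n^{2d}).$$
For $j=n$, the upper mass bound in [A3] gives $w_n2^{-\ell_n}=O(1)$ directly. Markov's inequality and a union bound prove the first claim.

**Lower bound.** We have
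$$\sum_{i\ge j}w_i=2^{\ell_j+kj}\;\mu\{x:\operatorname{dep}(x)\ge j\}\;\rho_j,$$
where $\rho_j$ is the density, evaluated at $Y_{(j,n]}$, of the conditional law of $Y_{(j,n]}$ given $(\omega,X_{\le j})$ with respect to the uniform law.

On $\mathcal G$, the set $\{\operatorname{dep}\ge j\}$ contains all support points within distance $\Omega(2^{-j}n^{-2})$ of $X^\circ$. Its mass is thus $\Omega(2^{-kj}n^{-2k})$. A likelihood ratio, evaluated under the law in its numerator, is below $n^{-2}$ with probability at most $n^{-2}$. A union bound proves the second claim. $\square$

*Proof of Theorem 4.4.* Let $\ell^*=\max_{0\le j\le n}\ell_j$. By (10) and Lemma G.1, with probability $1-O(1/n)$,
$$\log\frac{q_t(Y)}{q_\infty(Y)}=\ell^*+O(\log n),\qquad\ell_{\Delta_n}\ge\ell^*-(2c_0+2)\log n.\tag{12}$$
For the second statement, note that on the event of Lemma G.1 each index violating it has posterior probability at most $n^{-2}$.

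**Fixed time.** Let $t>t_c$ and $\beta=k-C(t)>0$. By Hoeffding's inequality, with probability $1-O(1/n)$, we have $\ell_j\le-\beta j/2$ for all $j$ beyond a constant multiple of $\log n$. Since $\ell^*\ge0$, equation (12) forces $\Delta_n=O(\log n)$. For $t<t_c$, the same argument applied to the walk $\ell_{n-j}-\ell_n$ gives $n-\Delta_n=O(\log n)$.

**Critical window.** Let $t=t_c+s/\sqrt n$. The variance of an increment tends to $\varsigma^2$. Its mean is $C'(t_c)s/\sqrt n+O(1/n)$, and
$$-C'(t_c)=d(1-2p)\log\frac{1-p}{p}=\gamma\varsigma .$$
Donsker's theorem for triangular arrays with bounded increments gives
$$\Big(\frac{\ell_{\lfloor rn\rfloor}}{\varsigma\sqrt n}\Big)_{0\le r\le1}\Rightarrow(\mathsf B_r-\gamma sr)_{0\le r\le1}.$$
The limit is continuous and almost surely has a unique maximizer. By (12), $\Delta_n/n$ maximizes the rescaled walk up to an error that tends to zero in probability. It therefore converges in law to that maximizer. For $s=0$, the maximizer has Lévy's arcsine law.

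Finally, $|\log(q_t(Y)/q_\infty(Y))|$ and $|\ell^*|$ are always $O(n)$. Taking expectations in (12) gives
$$\mathbb E\,\mathrm{KL}(q_t\|q_\infty)=\mathbb E\,\ell^*+O(\log n).$$
Doob's inequality bounds $\ell^*/\sqrt n$ in $L^2$, so its expectation converges along with its law. This proves the remaining limit. $\square$
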